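# The Limits of Oracle Deviation Bounds in Local Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local likelihood estimate that knows the largest homogeneous ball around a design point satisfies an exponential deviation bound free of the sample size. The propagation-separation method of Polzehl and Spokoiny (2006) mimics this "oracle" up to a factor $\log n$. We determine which deviation bounds any adaptive method can achieve. The setting is a one-parameter exponential family with compact parameter set, observed on a dyadic grid of fixed dimension. The loss is normalized by the oracle sample size and evaluated at a uniformly chosen design point. We consider all bounds $1/\psi(z)$ that decrease at least like $z^{-p}$, $p>1$, down to an arbitrary confidence level. For every $n$, such a bound is attainable if and only if $\psi(z\psi(z))\le e^{z}$ on the range of the loss, up to constant factors in $z$. In particular, no exponential or stretched exponential bound holds uniformly in $n$. Every regular half-exponential function, $H(H(z))=e^z$, gives a bound $1/H$ that does, and that is sharp up to rescaling of $z$. We also show that a uniform guarantee at level $\log n$ forces, for some model function, a loss of order $\log n$ at a positive fraction of the design. The smallest uniform level compatible with a tail $z^{-p}$ is of order $(\log n)^{p+1}$.

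*Keywords:* local likelihood, exponential family, oracle, propagation, separation, lower bound, half-exponential function

*AMS Subject Classification:* 62G05, Secondary: 62G08, 62C20

## 1 Introduction

Local likelihood estimation fits a parametric model in a neighborhood of each design point, and its accuracy depends on how that neighborhood is chosen. Polzehl and Spokoiny (2006), referred to below as PS2006, aim at the largest neighborhood in which the model function is nearly constant. Their theory starts from a nonasymptotic Wilks bound: on a homogeneous set of $N$ points, the local maximum likelihood estimate fulfills

$$\boldsymbol P\bigl(N\mathcal K(\widetilde\theta,\theta)>z\bigr)\le 2e^{-z},\tag{1.1}$$

where $\mathcal K$ is the Kullback-Leibler divergence. It ends with an "oracle" result for their adaptive estimate (their Corollary 5.5 and Theorem 5.7). Under their assumptions, the loss multiplied by the size of the homogeneous neighborhood is at most $C\log n$, except with probability $O(n^{-1}\log n)$.

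This paper asks how much of (1.1) can be kept when the neighborhood is unknown. At a prescribed point no bound free of $n$ is possible, by the argument of Lepski (1990); see also Brown and Low (1996). Logarithmic factors accordingly appear in the pointwise and uniform results of Lepski, Mammen and Spokoiny (1997), Belomestny and Spokoiny (2007), Spokoiny and Vial (2009), Gach, Nickl and Spokoiny (2013), Ročková and Rousseau (2021) and Chatterjee, Goswami and Mukherjee (2024). Becker and Mathé (2013) give a later analysis of the propagation-separation algorithm itself.

Lepski's argument concerns one point, whereas the method of PS2006 estimates all points together and lets them share information. We therefore study the normalized loss at a uniformly chosen design point.

It is known that averaging over locations can remove the logarithm from the *risk* over smoothness classes, see Cai (1999). The closest earlier work is Cai and Low (2005), who find how large a neighborhood is needed for this. Cai, Low and Zhao (2007) study trade-offs between global and pointwise risks, and Schmidt-Hieber (2013) attains the adaptive Hölder rates in all $L^p$-norms with one estimate. These results concern maximal risks over function classes. Ours concern the whole distribution of the realized loss, relative to the local oracle of an arbitrary function.

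For exponential families on a grid, and for bounds $1/\psi(z)$ that decay at least like $z^{-p}$ with $p>1$, we show that attainability is equivalent to one functional inequality,

$$\psi\bigl(z\psi(z)\bigr)\le e^{Cz}.$$

The composition arises as follows. To meet the bound at level $z$, an estimate must react to features of strength $z$ that cover a fraction $1/\psi(z)$ of the design. Noise imitates such a feature with probability $e^{-Cz}$. When the feature is absent, the homogeneous region is $\psi(z)$ times larger, so the false alarm has normalized loss $z\psi(z)$. Most of the paper is spent proving that there is no other obstruction, although features may occur at $\log n$ different scales.

Section 2 gives the model and the main theorem. Section 3 describes a procedure that attains every feasible bound. Section 4 constructs the example behind the lower bound. Section 5 proves the "propagation" and "separation" properties of the procedure and derives the consequences named in the abstract. Section 6 collects auxiliary bounds.

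## 2 Local likelihood estimation and the oracle

The design $X_1,\dots,X_n$ is the grid $\{1,\dots,2^J\}^d$, and we identify $X_i$ with $i$. The observations $Y_i\sim P_{\theta_i}$ are independent. The values $\theta_i=\theta(X_i)\in\Theta$ are arbitrary. We assume throughout:

**(A1)** $dP_\theta/dP(y)=\exp\{\upsilon y-D(\upsilon)\}$, where $\upsilon$ ranges over an open interval, $D''>0$, and $\theta=D'(\upsilon)$ is the mean. The set $\Theta$ is a compact interval of length $|\Theta|>0$ in the range of $D'$.

**Example 2.1.** Condition A1 covers the four models of PS2006: Gaussian regression with known variance, and the Bernoulli, exponential and Poisson models with parameters bounded away from the boundary.

Fix $\rho>0$ such that $\Theta'=\Theta+[-\rho,\rho]$ is still in the range of $D'$. There are $c_1,c_2>0$ with

$$c_1(\theta-\theta')^2\le\mathcal K(\theta,\theta')\le c_2(\theta-\theta')^2,\qquad\theta,\theta'\in\Theta'.\tag{2.1}$$

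Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the family, $\Theta$ and $d$. Their values may change from line to line.

For a set $U$ of design points, let $\overline Y_U$ be the mean of its observations. The local MLE $\widetilde\theta_U$ is the point of $\Theta$ nearest to $\overline Y_U$.

Let $U$ be the set of design points in a closed Euclidean ball centered at $X_i$. We call $U$ *homogeneous* if

$$|U|\,\mathcal K(\theta_{i'},\theta_i)\le1\qquad\text{for all }i'\in U.$$

This is condition A4 of PS2006 without its logarithm. The *oracle sample size* $N_i^*$ is the size of the largest homogeneous ball centered at $X_i$. By Lemma 6.1, the local MLE on that ball fulfills (1.1) up to constants.

For an estimate $\widehat\theta=(\widehat\theta_1,\dots,\widehat\theta_n)$ with values in $\Theta^n$, define

$$R_i=N_i^*\,\mathcal K(\widehat\theta_i,\theta_i),\qquad G_n(z)=\sup_{\theta(\cdot)}\ \frac1n\sum_{i=1}^n\boldsymbol P(R_i>z).$$

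Since $R_i\le Cn$, the function $G_n$ vanishes beyond $Cn$.

### 2.1 The attainable deviation bounds

Fix $p>1$. A *profile* is a function $\psi=\min\{\psi_0,\Lambda\}$ on $[1,\infty)$, where $\Lambda\in(1,\infty]$, the function $\psi_0$ is positive and continuous, $\psi_0(1)\le1$, and $z^{-p}\psi_0(z)$ is nondecreasing. A profile may depend on $n$. The value $1/\Lambda$ is the smallest error probability of interest, and it may be zero.

Consider two statements, with constants $\mu,\nu\ge1$:

$$\text{there is an estimate with }\ G_n(\mu z)\le1/\psi(z)\ \text{ for all }z\ge1;\tag{2.2}$$

$$\psi\bigl(z\psi(z)\bigr)\le e^{\nu z}\ \text{ whenever }\ \psi(z)\ge1\ \text{ and }\ z\psi(z)\le n/\nu.\tag{2.3}$$

**Theorem 2.1.** *Assume A1. For every $n=2^{Jd}$ and every profile $\psi$:*

*(a) if (2.2) holds with $\mu$, then (2.3) holds with some $\nu=\nu(\mu)$;*

*(b) if (2.3) holds with $\nu$, then (2.2) holds with some $\mu=\mu(\nu)$.*

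*The functions $\nu(\cdot)$ and $\mu(\cdot)$ depend only on the family, $\Theta$, $d$ and $p$. They do not depend on $n$ or $\psi$.*

Part (a) is proved in Section 4 and part (b) in Section 5.3.

**Remark 2.1.** The usual oracle results correspond to profiles with $\psi(z)<1$ for $z<\log n$ and with $\Lambda$ a power of $n$. For these, (2.3) is immediate.

**Remark 2.2.** Let $\Lambda=\infty$ and let $\psi$ be free of $n$. Then (2.2) holds for all $n$ with one $\mu$ if and only if $\log\psi(z\psi(z))=O(z)$. This is true for $\psi(z)=z^2\exp\{(\log z)^k\}$ with any $k\ge1$. It is false for $\psi(z)=z^2\exp(z^\varepsilon-1)$ with any $\varepsilon>0$. Hence no adaptive estimate has even a stretched exponential bound free of $n$. Section 5.4 describes the boundary.

## 3 An adaptive procedure

The procedure uses local models with weights zero and one, and it is different from the algorithm of PS2006. Its guiding rule is that a region may be refined by a large factor only if there is correspondingly strong evidence against its homogeneity.

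### 3.1 Definition of the test statistics

Bisect the grid repeatedly, using the coordinate directions in cyclic order. This gives a binary tree of *cells*, which includes all dyadic cubes. For a cell $B$, let $B^{(l)}$ be its ancestor $l$ generations above, with $B^{(0)}=B$. Let $\mathcal D_j(B)$ be the set of its $2^j$ descendants $j$ generations below.

Let $\widehat F_{B,j}$ be the empirical distribution function of the means $\overline Y_U$, $U\in\mathcal D_j(B)$. Let $F_{m,\vartheta}$ be the distribution function of the mean of $m$ independent observations from $P_\vartheta$. With $\|\cdot\|$ denoting the supremum norm, put

$$T(B,\vartheta)=\max\Bigl\{|B|\,\mathcal K(\widetilde\theta_B,\vartheta),\ \max_{0\le j\le\log_2|B|}\bigl(2^j\|\widehat F_{B,j}-F_{2^{-j}|B|,\vartheta}\|^2-j\bigr)\Bigr\}.$$

The first term is the fitted log-likelihood. The second detects many small features that are individually insignificant.

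### 3.2 Pooling of evidence

Let $a=2\log(12+8C_0)$, with the absolute constant $C_0\ge1$ from Lemma 6.1. If $B$ is a single point, set $S(B,\vartheta)=T(B,\vartheta)$. If $B$ has children $B'$ and $B''$, set

$$S(B,\vartheta)=\max\bigl\{T(B,\vartheta),\ S(B',\vartheta)+S(B'',\vartheta)-a\bigr\}.$$

This is the usual recursion for pruning a tree, cf. Donoho (1997). Since $S\ge0$, induction on $j$ gives

$$S(A,\vartheta)\ge\sum_{B\in\mathcal F}\bigl(S(B,\vartheta)-aj\bigr)\qquad\text{for every }\mathcal F\subseteq\mathcal D_j(A).\tag{3.1}$$

Let $\Theta_n\subset\Theta$ be a finite $n^{-1/2}$-net of $\Theta$. Define $S(B)=\min_{\vartheta\in\Theta_n}S(B,\vartheta)$, and let $\vartheta_B$ be the smallest minimizer.

### 3.3 The procedure

The parameters are critical values $\mathfrak z_1,\mathfrak z_2,\dots$

1. **Testing:** compute $S(B)$ for every cell $B$.
2. **Selection:** call a cell $Q$ *admissible* if $S(Q^{(l)})\ge\mathfrak z_l$ for every $l\ge1$ for which $Q^{(l)}$ exists. The whole grid is admissible. Let $Q_i$ be the smallest admissible cell containing $i$.
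3. **Estimation:** set $\widehat\theta_i=\widetilde\theta_{Q_i}$.

### 3.4 Choice of parameters

We require, for some $\gamma\in(0,1)$:

**(A2)** $\mathfrak z_l\ge2al$ and $\mathfrak z_l\le\mathfrak z_{l+1}\le2^\gamma\mathfrak z_l$ for all $l\ge1$.

Spokoiny and Vial (2009) also let critical values grow with the cost of a false alarm, and their values are essentially linear in the number of scales. Here $\mathfrak z_l$ will be of order $\psi_0^{-1}(2^l)+l$.

## 4 A least favorable example

The following dichotomy holds for every estimate. The proof repeats the two-point construction of Lepski (1990) over the design and leaves the density of the features as a free parameter.

**Theorem 4.1.** *Assume A1. There are constants $0<c_*\le1\le C_*$ with the following property. If $s,t\ge1$ and $C_*st\le n$, then every estimate fulfills*

$$G_n(t)\ge\frac{c_*}{s}\qquad\text{or}\qquad G_n(st)\ge\frac{c_*}{s}\,e^{-C_*t}.$$

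*Proof.* Put $c_d=(4\sqrt d)^{-d}$. Let $b\ge4$ be the smallest power of two for which, with $m=b^d$,

$$\delta^2:=\frac{8t}{c_1c_dm}\le|\Theta|^2.$$

Let $q\ge1$ be the smallest power of two with $q^d\ge s$. Then $(qb)^d\le Cst$. So, if $C_*$ is large, the grid splits into cubic *blocks* of side $qb$. In each block, call the concentric cube of side $b$ the *spot* and the concentric cube of side $b/2$ the *core*. The cores cover a fraction $(2q)^{-d}\ge4^{-d}/s$ of the design.

Switch the spots on or off by independent fair coins. Let $\theta(\cdot)$ equal $\theta_\circ+\delta$ on the spots that are on, and $\theta_\circ=\min\Theta$ elsewhere.

Let $i$ belong to a core. The ball of radius $b/4$ around $i$ lies in the spot, and the ball of radius $qb/4$ lies in the block. A ball of radius $h$ centered at a lattice point contains at least $(h/\sqrt d)^d$ lattice points. Hence $N_i^*\ge c_dm$ if the spot is on, and $N_i^*\ge c_dsm$ if it is off.

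Put $E_i=\{\widehat\theta_i>\theta_\circ+\delta/2\}$. By (2.1), $R_i\ge2t$ if the spot is on and $E_i$ fails. Likewise $R_i\ge2st$ if the spot is off and $E_i$ occurs.

Let $\alpha_1$ be the probability of $E_i$ when its spot is on, averaged over the core points $i$ and over the other coins. Define $\alpha_0$ in the same way with the spot off. Then

$$G_n(t)\ge\frac{1-\alpha_1}{2\cdot4^ds},\qquad G_n(st)\ge\frac{\alpha_0}{2\cdot4^ds}.$$

Switching one spot changes the parameter vector by $m\delta^2=Ct$ in squared norm. Lemma 6.2 and Jensen's inequality therefore give $\alpha_1\le e^{Ct}\alpha_0^\kappa$. If $\alpha_1\le1/2$, the first alternative holds. Otherwise $\alpha_0\ge(e^{-Ct}/2)^{1/\kappa}$, which gives the second. □

*Proof of Theorem 2.1(a).* Put $\lambda=2/c_*$ and take $\nu\ge C_*\mu\lambda$. For $z$ as in (2.3), set $s=\psi(z)$ and $t=\mu\lambda z$. Then $C_*st\le n$.

Theorem 4.1 with $1$ in place of $s$ gives $G_n(t)\ge c_*e^{-C_*t}$. By (2.2),

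$$s\le\psi(\lambda z)\le\lambda e^{C_*t}.$$

If $\Lambda\le\lambda s$, then $\psi(zs)\le\lambda s$. Otherwise $\psi(\lambda z)\ge\lambda s$, so that $G_n(t)\le1/(\lambda s)<c_*/s$. The second alternative of Theorem 4.1 then yields

$$c_*e^{-C_*t}/s\le G_n(st)\le1/\psi(zs).$$

In both cases $\psi(zs)\le\lambda se^{C_*t}\le\lambda^2e^{2C_*\mu\lambda z}$. This is (2.3) for a sufficiently large $\nu$. □

**Remark 4.1.** Take the whole grid as the only block. At a core point, the same argument gives either $\boldsymbol P(R_i>t)\ge1/2$ with the spot on, or $\boldsymbol P(R_i>cn)\ge e^{-Ct}$ with the spot off. So if the average in $G_n$ is replaced by a maximum over $i$, no bound that is free of $n$ and tends to zero can hold.

## 5 Properties of the estimate

In Sections 5.1 to 5.3, $\widehat\theta$ is the estimate of Section 3.

Let $h$ be the radius of the largest homogeneous ball at $i$. Let $O_i$ be the largest dyadic cube that contains $i$ and has diameter at most $h$. If $O_i$ has side $b$ and is not the whole grid, then $h<(2b-1)\sqrt d$, so $N_i^*\le(2h+1)^d\le(4\sqrt d)^d|O_i|$. Thus the nonrandom cell $O_i$ satisfies

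$$R_i\le CZ_i,\quad Z_i:=|O_i|(\widehat\theta_i-\theta_i)^2,\qquad\text{and}\qquad|O_i|(\theta_{i'}-\theta_i)^2\le1/c_1\ \text{ for }i'\in O_i.\tag{5.1}$$

Together with Lemma 6.1(b), this gives, for every cell $B\subseteq O_i$,

$$\boldsymbol P\bigl(|B|(\widetilde\theta_B-\theta_i)^2>z\bigr)\le Ce^{-cz}.\tag{5.2}$$

We treat the cases $Q_i\subseteq O_i$ and $Q_i\supsetneq O_i$ in turn.

### 5.1 Propagation under local homogeneity

**Lemma 5.1.** *Under A1, $\boldsymbol P(S(O_i)\ge z)\le Ce^{-cz}$ for all $i$ and $z>0$.*

*Proof.* First let $\theta(\cdot)\equiv\vartheta$ on a cell $B$. Lemma 6.1(a) and (c) give

$$\boldsymbol P\bigl(T(B,\vartheta)>z\bigr)\le2e^{-z}+\sum_{j\ge0}C_0e^{-z-j}\le(2+2C_0)e^{-z}.$$

Hence $\boldsymbol Ee^{T(B,\vartheta)/2}\le M:=3+2C_0$. The statistics of two sibling cells are independent, and $e^{a/2}=4M$. Induction on the size of $B$ therefore yields

$$\boldsymbol Ee^{S(B,\vartheta)/2}\le M+(2M)^2/(4M)=2M.$$

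In the general case let $\vartheta\in\Theta_n$ be nearest to $\theta_i$. Then $S(O_i)\le S(O_i,\vartheta)$, and $\sum_{i'\in O_i}(\theta_{i'}-\vartheta)^2\le C$ by (5.1). Lemma 6.2 bounds the probability by $C(2Me^{-z/2})^\kappa$. □

**Theorem 5.2.** *Assume A1 and A2. For every $i$ and every $k\ge1$,*

$$\boldsymbol P\bigl(Q_i\subseteq O_i,\ Z_i>2^k\mathfrak z_k\bigr)\le Ce^{-c\mathfrak z_k}.$$

*The constants do not depend on the critical values.*

*Proof.* Let $Q_i$ lie $h$ generations below $O_i$. If $h\ge k$, admissibility implies $S(O_i)\ge\mathfrak z_k$, and Lemma 5.1 applies.

For $h<k$, let $B_h$ be the cell of $\mathcal D_h(O_i)$ that contains $i$. On the event $Q_i=B_h$ we have $Z_i=2^h|B_h|(\widetilde\theta_{B_h}-\theta_i)^2$. By (5.2), these cases contribute at most $\sum_{h<k}C\exp(-c2^{k-h}\mathfrak z_k)\le Ce^{-c\mathfrak z_k}$. □

### 5.2 Separation property

The next result shows that few points suffer from a cell that is too large. Its proof must avoid a union bound over the scales, which would cost a factor $\log n$.

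**Theorem 5.3.** *Assume A1 and A2. There is $C_\gamma\ge1$, depending only on the family, $\Theta$, $d$ and $\gamma$, such that for every $r\ge1$*

$$\frac1n\sum_{i=1}^n\boldsymbol P\bigl(Q_i\supsetneq O_i,\ Z_i>C_\gamma\mathfrak z_r\bigr)\le C_\gamma2^{-r}.$$

*Proof.* In this proof constants may depend on $\gamma$. We consider only points with $Q_i\supsetneq O_i$.

For such a point, the child of $Q_i$ containing $i$ is not admissible. Hence there is a smallest $l_i\ge0$ for which the cell $A_i=Q_i^{(l_i)}$ fulfills

$$S(A_i)<\mathfrak z_{l_i+1}.\tag{5.3}$$

Define $j_i>l_i$ by $O_i\in\mathcal D_{j_i}(A_i)$, and put $\mathcal A_l=\{A_i:l_i=l\}$.

*For each $l$, the cells of $\mathcal A_l$ are disjoint.* Indeed, suppose that $A_{i'}\subsetneq A_i$ and $l_i=l_{i'}=l$. Then $Q_{i'}$ lies at least $l+1$ generations below $A_i$. Its admissibility gives $S(A_i)\ge\mathfrak z_{l+1}$, contrary to (5.3).

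Put

$$L=b\lceil\mathfrak z_r\rceil,\qquad w=L\max\{1,\ |\Theta|^2,\ (a+1)/c_1\}.$$

The integer $b\ge1$ will be fixed at the end, and the constants $c,C$ below do not depend on it. If $Z_i>9w$, then at least one of the following holds:

1. $l_i>L$;
2. $|O_i|(\widetilde\theta_{O_i}-\theta_i)^2>w$;
3. $i$ lies in a cell $B\in\mathcal D_j(A_i)$ with $l_i\le j\le L$ and $|B|(\widetilde\theta_B-\vartheta_{A_i})^2>w$;
4. $l_i\le L<j_i$ and $|O_i|(\theta_i-\vartheta_{A_i})^2>4w$.

To see this, suppose that all four fail. Case 3 with $B=Q_i$ gives $|O_i|^{1/2}|\widehat\theta_i-\vartheta_{A_i}|\le\sqrt w$. Moreover $|O_i|^{1/2}|\theta_i-\vartheta_{A_i}|\le2\sqrt w$, by cases 2 and 3 if $j_i\le L$, and by case 4 otherwise. Thus $Z_i\le9w$.

We now bound the expected fraction of points in each case.

*Case 1.* Fix $l>L$ and $A\in\mathcal A_l$. Put $h=\lceil l/2\rceil$ and $j=\lfloor l/2\rfloor$. A point with $l_i=l$ and $A_i=A$ lies in the cell $B=Q_i^{(h)}\in\mathcal D_j(A)$. Admissibility and A2 give

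$$S(B,\vartheta_A)-aj\ge S(B)-ah\ge\mathfrak z_h/2.$$

By (3.1) and (5.3), the number of such cells $B$ is at most $2\mathfrak z_{l+1}/\mathfrak z_h\le4\cdot2^{\gamma j}$. Each has $2^{-j}|A|$ points. By disjointness, the fraction of the design in case 1 is at most

$$\sum_{l>L}4\cdot2^{-(1-\gamma)\lfloor l/2\rfloor}\le Ce^{-cL}.$$

*Case 2.* By (5.2), this has probability at most $Ce^{-cL}$ for each $i$.

*Case 3.* Fix $A\in\mathcal A_l$ and $j$ with $l\le j\le L$. Every cell $B$ as in case 3 fulfills

$$S(B,\vartheta_A)-aj\ge c_1w-aL\ge L\ge\mathfrak z_r.$$

By (3.1) and (5.3), there are fewer than $\mathfrak z_{l+1}/\mathfrak z_r$ such cells. So there are none if $l<r$, and at most $2^{\gamma(l+1-r)}$ if $l\ge r$. The fraction of the design in case 3 is at most

$$\sum_{l\ge r}\sum_{j\ge l}2^{\gamma(l+1-r)}2^{-j}\le C2^{-r}.$$

*Case 4.* Call a pair $(A,j)$ *regular* if $2^j\|\widehat F_{A,j}-\boldsymbol E\widehat F_{A,j}\|^2\le j$. For fixed $i$, the pair $(A_i,j_i)$ is one of the nonrandom pairs $(O_i^{(j)},j)$ with $j>L$. By Lemma 6.1(c), the probability that any of these is irregular is at most $\sum_{j>L}C_0e^{-j}\le Ce^{-L}$. It remains to count the points whose pair is regular.

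Fix $l\le L$, $A\in\mathcal A_l$ and $j>L$ with $(A,j)$ regular. Put $m=2^{-j}|A|$ and $\delta=\sqrt{w/m}$. Suppose that $i$ is in case 4 with $(l_i,A_i,j_i)=(l,A,j)$. Then $|\theta_i-\vartheta_A|>2\delta$, which has two consequences.

- We have $m>4w/|\Theta|^2>L$.
- By (5.1) and $w\ge1/c_1$, the parameters on $O_i$ are all at least $\vartheta_A+\delta$, or all at most $\vartheta_A-\delta$.

Next, $T(A,\vartheta_A)<\mathfrak z_{l+1}\le\mathfrak z_j\le2^{\gamma j}\mathfrak z_1\le j2^{\gamma j}$. With regularity and $\sigma=(1-\gamma)/4$, this gives

$$\|\boldsymbol E\widehat F_{A,j}-F_{m,\vartheta_A}\|\le2^{-j/2}\Bigl(\sqrt{j2^{\gamma j}+j}+\sqrt j\Bigr)\le Ce^{-\sigma j}.$$

Lemma 6.3 is a deterministic statement valid for every $\vartheta\in\Theta$, so we may apply it with $\vartheta=\vartheta_A$. Take $u=u_0\min\{j,m\}$. Here the constant $u_0\le\rho^2/4$ is so small that the factor $e^{Cu}$ in that lemma is at most $e^{\sigma j/2}$. Requiring $b\ge1/u_0$ ensures $u\ge1$. Since $m\delta^2=w\ge L$, the points in question cover at most a fraction

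$$2\exp\bigl(-c\sqrt{L\min\{j,m\}}\bigr)+Ce^{-\sigma j/2}$$

of $A$. For fixed $A$, each of $j$ and $m$ runs through distinct integers larger than $L$. The sum over $j$ is therefore at most

$$4\sum_{k>L}e^{-c\sqrt{Lk}}+Ce^{-\sigma L/2}\le4e^{-cL/2}\sum_{k\ge1}e^{-c\sqrt k/2}+Ce^{-\sigma L/2}.$$

Now use the disjointness of $\mathcal A_l$ and sum over the $L+1$ values of $l$. After decreasing $c$, the total is at most $Ce^{-cL}$.

The four cases together contribute at most $C2^{-r}+Ce^{-cL}$. Since $L\ge br$, a large constant $b$ makes this at most $C2^{-r}$. For that $b$, the level $9w$ is at most a constant times $\mathfrak z_r$. □

### 5.3 The oracle result

*Proof of Theorem 2.1(b).* Constants denoted by $C'$ may also depend on $p$ and $\nu$.

Put $t_l=\psi_0^{-1}(2^l)$ for $l\ge0$. Then $1\le t_l\le t_{l+1}\le2^{1/p}t_l$. Define

$$\mathfrak z_l=\beta\,(t_l+l+2p),\qquad\beta\ge2a.$$

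Since $1+1/(2p)\le2^{1/p}$, condition A2 holds with $\gamma=1/p$.

It suffices to consider $z$ with $t_0\le z\le n/(4\nu)$ and $\psi_0(z)\le\Lambda$. Indeed, for $z<t_0$ the claimed bound exceeds one. For $z>n/(4\nu)$ we have $G_n(\mu z)=0$ once $\mu\ge C\nu$. For $\psi_0(z)>\Lambda$ the claim follows from the one at $\psi_0^{-1}(\Lambda)$.

Choose $k\ge1$ with $2^{k-1}t_{k-1}\le z<2^kt_k$. Then $2^kt_k\le4z\le n/\nu$ and $2^{k-1}\le\psi_0(z)\le\Lambda$. Condition (2.3) at $t_{k-1}$ gives

$$2^{k-1}=\psi(t_{k-1})\le\psi\bigl(t_{k-1}\psi(t_{k-1})\bigr)\le e^{\nu t_{k-1}}.$$

Hence $k\le3\nu t_k$, and so $2^k\mathfrak z_k\le C'\beta z$.

If $2^k\le\Lambda$, then (2.3) at $t_k$ gives $\psi(z)\le\psi(t_k\psi(t_k))\le e^{\nu t_k}$. Otherwise $\psi(z)\le\Lambda<2^k$. In both cases

$$\log\psi(z)\le\nu(t_k+k)\le\min\{\nu\mathfrak z_k/\beta,\ C'z\}.\tag{5.4}$$

As $\mathfrak z_k/\beta\ge1$, we can fix $\beta=\beta(\nu)$ so large that the bound of Theorem 5.2 is at most $\frac12e^{-\nu\mathfrak z_k/\beta}\le1/(2\psi(z))$.

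Next let $r$ be the smallest integer with $2^r\ge2C_\gamma\psi(z)$. The bound of Theorem 5.3 is then at most $1/(2\psi(z))$. Also $2^r\le4C_\gamma\psi(z)\le\psi_0(4C_\gamma z)$. This gives $t_r\le4C_\gamma z$ and, by (5.4), $r\le C'z$. Thus $\mathfrak z_r\le C'z$.

Adding the two bounds gives $n^{-1}\sum_i\boldsymbol P(Z_i>C'z)\le1/\psi(z)$ for every $\theta(\cdot)$. Now apply (5.1). □

### 5.4 Bounds free of the sample size

Call $H:[0,\infty)\to[0,\infty)$ a *regular half-exponential function* if it is continuously differentiable, $H'>0$, and $H(H(z))=e^z$. An elementary example is

$$H(z)=z+\tfrac12\ \text{ on }[0,\tfrac12],\qquad H(z)=e^{z-1/2}\ \text{ on }[\tfrac12,1],\qquad H(z)=e^{H(\log z)}\ \text{ for }z\ge1.$$

Kneser (1950) constructed an analytic solution of the functional equation.

**Corollary 5.4.** *Assume A1 and let $H$ be a regular half-exponential function.*

*(a) There are estimates and a constant $\mu$ such that $G_n(\mu z)\le1/H(z)$ for all $n$ and all $z\ge1$.*

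*(b) For any sequence of estimates, $\sup_nG_n\bigl(z/(2C_*)\bigr)>1/H(z)$ for arbitrarily large values of $z$.*

*(c) No sequence of estimates satisfies (a) for two different regular half-exponential functions.*

*Proof.* We first derive the growth of $H$. The functional equation implies $H(z)>z$ and $H(e^x)=e^{H(x)}$. Hence $zH'(z)/H(z)=H'(\log z)$ for $z\ge1$.

Choose $\varepsilon>0$ with $H(z)\ge z+\varepsilon$ and $H'(z)\ge\varepsilon$ on $[0,1]$. The two identities extend these inequalities to $[1,e]$, $[e,e^e]$, and so on. They then give $H(z)\ge e^\varepsilon z$ for $z\ge1$, and $\log H(z)\ge(\log z)^{e^\varepsilon}$ for $z\ge e^e$.

So $H$ grows faster than every power. In particular $H(z)^2\le H(H(z))=e^z$ and $H'(z)\ge\varepsilon H(z)/z\ge z$ for large $z$. Consequently there is $z_0$ such that

$$zH'(z)/H(z)\ge\log z\ge2\quad\text{and}\quad H(ez)\ge zH(z)\qquad\text{for }z\ge z_0.$$

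(a) The function $\psi(z)=H(z_0z)/H(z_0)$ is a profile with $p=2$, and

$$\psi(z\psi(z))\le H\bigl(z_0zH(z_0z)\bigr)\le H\bigl(H(ez_0z)\bigr)=e^{ez_0z}.$$

Apply Theorem 2.1(b) and note that $\psi(H(z_0)z)\ge H(z)$.

(b) Suppose the contrary. For large $z$, apply Theorem 4.1 with $t=z/(2C_*)$, $s=c_*H(z)/2$ and $n$ large. The first alternative is excluded. Since $sz\ge H(z)$, the second gives

$$2e^{-z/2}/H(z)\le G_n(st)\le1/H(sz)\le e^{-z}.$$

This contradicts $H(z)\le e^{z/2}$.

(c) Suppose that (a) holds for $H_1$ and $H_2$ with a common $\mu\ge1$, and that $H_1(x)>H_2(x)$ for some $x$. The argument of (b), with $t=\mu z$ and $s=c_*H_1(z)/2$, gives $\log H_2(H_1(z))=O(z)$.

On the other hand, $H_2(H_1(x))=e^{x'}$ for some $x'>x$, and $H_2\circ H_1$ commutes with $\exp$. Let $\exp_k$ denote the $k$-fold iterate of $\exp$. At $z=\exp_k(x)$ we obtain

$$z^{-1}\log H_2(H_1(z))=\exp_k(x')/\exp_k(x)\to\infty,$$

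a contradiction. □

**Remark 5.1.** By (c), there is no single best deviation bound free of $n$. Each regular half-exponential function gives a sharp bound, and a procedure has to choose among them.

### 5.5 The price of a uniform bound

**Corollary 5.5.** *Assume A1 and fix $\alpha\in(0,1]$. Let $n$ be sufficiently large, and let an estimate fulfill $G_n(u)\le n^{-\alpha}$ for some $u\in[\log n,n^{\alpha/2}]$. Then*

$$G_n(t)\ge c_*t/u\qquad\text{for }t=\frac{\alpha\log n}{2C_*}.$$

*Proof.* Apply Theorem 4.1 with $s=u/t$. The second alternative would give $G_n(u)\ge c_*tn^{-\alpha}>n^{-\alpha}$. □

**Remark 5.2.** The oracle result of PS2006 is a guarantee of this form with $u=C\log n$. For every estimate with such a guarantee, there is a model function for which $R_i\ge c\log n$ at an expected fraction of the design that is bounded away from zero. A finer analysis of the same estimate therefore cannot remove the logarithm, even at a typical point.

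**Corollary 5.6.** *Assume A1 and fix $p>1$. Consider the two requirements*

$$G_n(\mu z)\le z^{-p}\ \text{ for all }z\ge1,\qquad\sup_{\theta(\cdot)}\boldsymbol P\Bigl(\max_iR_i>u_n\Bigr)\le\frac1n.$$

*For $n\ge3$, one estimate meets both with $\mu$ free of $n$ and $u_n=2\mu(\log n)^{p+1}$. Conversely, for any fixed $\mu$ and all large $n$, they imply $u_n\ge c'(\log n)^{p+1}$, with $c'>0$ free of $n$.*

*Proof.* Put $u=(\log n)^{p+1}$, $\Lambda=n^{p+2}$ and $\psi_0(z)=z^p\max\{1,z/u\}^{\log_2\Lambda}$. If $z<\log n$, then $z\psi(z)\le u$, so $\psi(z\psi(z))\le z^{p(p+1)}$. If $z\ge\log n$, then $\psi(z\psi(z))\le\Lambda\le e^{(p+2)z}$. So (2.3) holds with $\nu$ depending only on $p$.

Theorem 2.1(b) gives $G_n(\mu z)\le z^{-p}$ for $z\le n$. For $z>n$ we have $G_n(\mu z)=0$ if $\mu$ is large. Finally $\psi(2u)=\Lambda$, so $\boldsymbol P(\max_iR_i>2\mu u)\le n/\Lambda\le1/n$.

For the converse we may assume $u_n\le n^{1/2}$. Corollary 5.5 with $\alpha=1$ and $u=\max\{u_n,\log n\}$ gives $c_*t/u\le(\mu/t)^p$, where $t=\log n/(2C_*)$. Thus $u\ge c'(\log n)^{p+1}$, and $u=u_n$ for large $n$. □

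## 6 Some bounds for exponential families

Condition A1 is assumed throughout this section. The first two lemmas are standard.

**Lemma 6.1.** *Let $U$ be a set of design points and let $z>0$.*

*(a) If $\theta(\cdot)\equiv\vartheta$ on $U$, then $\boldsymbol P(|U|\mathcal K(\widetilde\theta_U,\vartheta)>z)\le2e^{-z}$.*

*(b) In general, $\boldsymbol P(|U|(\widetilde\theta_U-\overline\theta_U)^2>z)\le2e^{-cz}$, where $\overline\theta_U=\boldsymbol E\overline Y_U$.*

*(c) Let $\widehat F$ be the empirical distribution function of $k$ independent real random variables, not necessarily identically distributed. Then $\boldsymbol P(k\|\widehat F-\boldsymbol E\widehat F\|^2>z)\le C_0e^{-z}$ with an absolute constant $C_0\ge1$.*

*Proof.* Part (a) is Theorem 2.1 of PS2006, because projection onto $\Theta$ can only decrease $\mathcal K(\cdot,\vartheta)$.

For (b), compactness gives $\log\boldsymbol Ee^{v(Y_i-\theta_i)}\le Cv^2$ for $|v|\le c$. For $0<x\le|\Theta|$, Chernoff's bound with $v$ a small multiple of $\pm x$ gives $\boldsymbol P(|\overline Y_U-\overline\theta_U|>x)\le2e^{-c|U|x^2}$. It remains to note that $|\widetilde\theta_U-\overline\theta_U|\le\min\{|\overline Y_U-\overline\theta_U|,|\Theta|\}$.

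Part (c) follows from Bretagnolle's extension of the Dvoretzky-Kiefer-Wolfowitz inequality, see Shorack and Wellner (1986, Chapter 25). □

**Lemma 6.2.** *There is $\kappa\in(0,1)$ with the following property. Let $\boldsymbol P=\bigotimes_iP_{\theta_i}$ and $\boldsymbol P'=\bigotimes_iP_{\theta_i'}$ be finite products with parameters in $\Theta'$. Then, for every event $E$,*

$$\boldsymbol P(E)\le\exp\Bigl(C\sum_i(\theta_i-\theta_i')^2\Bigr)\,\boldsymbol P'(E)^\kappa.$$

*Proof.* Let $\upsilon_i,\upsilon_i'$ be the natural parameters. For a small fixed $\varepsilon>0$, all points $\upsilon_i+\varepsilon(\upsilon_i-\upsilon_i')$ lie in a fixed compact part of the natural parameter interval. Then

$$\log\boldsymbol E'\Bigl(\frac{d\boldsymbol P}{d\boldsymbol P'}\Bigr)^{1+\varepsilon}=\sum_i\Bigl\{D\bigl(\upsilon_i+\varepsilon(\upsilon_i-\upsilon_i')\bigr)-(1+\varepsilon)D(\upsilon_i)+\varepsilon D(\upsilon_i')\Bigr\}.$$

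In the Taylor expansion at $\upsilon_i$, the constant and linear terms cancel. The sum is therefore at most $C\sum_i(\theta_i-\theta_i')^2$. Hölder's inequality gives the claim with $\kappa=\varepsilon/(1+\varepsilon)$. □

The last lemma shows that shifted cells cannot be hidden by the remaining cells, whatever parameters those carry.

**Lemma 6.3.** *Consider finitely many cells of size $m$, and let $\overline F$ be the average of the distribution functions of their means. Let $\vartheta\in\Theta$ and $\delta>0$. Let $\pi$ be the fraction of these cells whose parameters are all at least $\vartheta+\delta$ or all at most $\vartheta-\delta$. Then, for $1\le u\le\rho^2m/4$,*

$$\pi\le2\exp\bigl(-c\sqrt{um\delta^2}\bigr)+2e^{Cu}\|\overline F-F_{m,\vartheta}\|.$$

*Proof.* Let $\pi_+$ be the fraction of cells of the first kind. We may assume $\pi_+>0$, so that $\theta_+=\vartheta+\delta\in\Theta$. Put $x=\sqrt{u/m}\le\rho/2$. For a sample of size $m$, let $E=\{\overline Y>\theta_++x\}$ and $q=P_{\theta_+}^m(E)$.

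Let $V$ be the largest variance of $P_\theta$ over $\Theta'$. Cantelli's inequality gives $P^m_{\theta_++2x}(E)\ge u/(u+V)\ge1/(1+V)$. Lemma 6.2 then yields $q\ge e^{-Cu}$.

Let $\upsilon_+$ and $\upsilon$ be the natural parameters of $\theta_+$ and $\vartheta$. On $E$,

$$\log\frac{dP^m_{\theta_+}}{dP^m_\vartheta}=m(\upsilon_+-\upsilon)(\overline Y-\theta_+)+m\mathcal K(\theta_+,\vartheta)\ge cm\delta x=c\sqrt{um\delta^2}.$$

Hence $P^m_\vartheta(E)\le q\exp(-c\sqrt{um\delta^2})$.

The family $P_\theta$ is stochastically increasing in $\theta$. So $E$ has probability at least $q$ in every cell of the first kind, and

$$\pi_+q\le1-\overline F(\theta_++x)\le q\exp\bigl(-c\sqrt{um\delta^2}\bigr)+\|\overline F-F_{m,\vartheta}\|.$$

Dividing by $q$ bounds $\pi_+$. The cells of the second kind are treated in the same way, using the lower tail. □

## 7 Conclusion and outlook

For exponential families on a dyadic grid, the inequality $\psi(z\psi(z))\le e^{Cz}$ describes, up to constants and for every sample size, which profiles give attainable oracle deviation bounds. The logarithmic bound of PS2006 is one solution, and its logarithm cannot be removed at a typical point while the uniform guarantee is kept. If the bound is to be free of $n$, the exponential tail of the Wilks bound is lost, and half-exponential tails are sharp replacements.

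Several questions are left open. Our constants are not optimized, and they depend on the dimension and on $\Theta$. The upper bound does not cover tails as heavy as $z^{-1}$, although Theorem 4.1 applies to them. We also have not treated irregular designs or local polynomial oracles.
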